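# Optimal Convergence Rates for the Koopman Resolvent of the Singularly-Perturbed van der Pol Oscillator

Claude

*Autonomous unpublished manuscript*

## Abstract

Katayama and Susuki formally constructed the singular limit of the Koopman operator of the van der Pol relaxation oscillator and left its treatment in normed spaces open. In this paper we determine how fast the Koopman resolvent, at a fixed positive spectral parameter, can approach this limit in operator norm. We work with an explicit trapping region that contains the limit cycle and both jump points but omits the rest of the repelling branch. First, on this region or any larger domain, we prove lower bounds for all normed function spaces that contain the test functions and embed continuously into the distributions. No such space gives a rate better than $\varepsilon^{2/3}$. If the space is invariant under smooth local changes of coordinates, as Hölder and Sobolev spaces are, then the error cannot be $o(\varepsilon^{2/5})$, and on the whole basin of the limit cycle it does not tend to zero. Second, we show that both exponents are attained on the trapping region: $2/5$ by the Hölder space of order $2/5$, and $2/3$ by a weighted norm that is not coordinate invariant.

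## 1. Introduction

The Koopman operator describes a nonlinear flow through its linear action on observables [1]. Its Laplace transform in time is the Koopman resolvent [2]. When the flow depends on a small parameter, one would like to apply linear perturbation theory to these operators. This requires a norm in which the perturbation is small.

In this paper we study that question for the singularly-perturbed (SP) van der Pol system

$$\varepsilon\dot x=F(x,y):=x-\frac{x^3}{3}+y,\qquad \dot y=-x,\tag{1}$$

where the dot denotes the derivative in the slow time $\tau$. Let $S^\varepsilon_\tau$ be its flow, and let $S^0_\tau$ be its discontinuous singular limit, recalled in Section 2. We fix $\lambda>0$ and put

$$U^\varepsilon_\tau f=f\circ S^\varepsilon_\tau,\qquad R^\varepsilon f=\int_0^\infty e^{-\lambda\tau}U^\varepsilon_\tau f\,d\tau\quad(\varepsilon\ge0),\qquad A^\varepsilon=R^\varepsilon-R^0.\tag{2}$$

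Katayama and Susuki [3] introduced $U^0_\tau$ and computed its point spectrum. They proposed asymptotic expansions of the operator itself, and listed a rigorous treatment in normed spaces as future work. Their later paper [4] constructs smooth observable spaces for hybrid limit cycles, but does not treat the limit $\varepsilon\to0$.

Individual solutions of (1) are well understood. Away from the jump points, slow manifolds lie at distance $O(\varepsilon)$ from the critical manifold [5], and each jump is delayed by a time of order $\varepsilon^{2/3}$ [6, 7]. The limiting phase response was derived in [8]. On the operator side, the authors of [9, 10] give abstract criteria for strong convergence to degenerate limits. The author of [11] obtains norm resolvent convergence at rate $O(\varepsilon)$ in Hilbert space, assuming relative boundedness and an isolated semisimple zero eigenvalue of the fast generator. We know of no earlier operator-norm rate for a relaxation oscillator.

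This paper makes two contributions. First, we prove lower bounds that hold for all observable spaces in the sense of Section 3.1. For the coordinate-invariant ones, the central inequality is

$$\|A^\varepsilon\|\,\|A^{\varepsilon^{2/3}}\|\ge c\,\varepsilon^{2/3}.$$

It excludes every rate $o(\varepsilon^{2/5})$. The reason is that $A^\varepsilon$ turns a smooth observable into one with a thin layer. A change of coordinates moves this layer onto the critical manifold, where a second oscillator, with parameter $\varepsilon^{2/3}$, detects it. The same method excludes norm convergence in such spaces on the whole basin.

Second, on a bounded trapping region $\Omega$, we construct spaces that attain the bounds. In the Hölder space of order $\alpha\in[0,1]$, the exact order of $\|A^\varepsilon\|$ is $\varepsilon^{\min\{\alpha,\,2(1-\alpha)/3\}}$. A weighted norm gives $\varepsilon^{2/3}$, which no observable space improves.

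Section 2 describes the flows on $\Omega$. Section 3 proves the lower bounds, and Section 4 constructs the optimal spaces. Section 5 concludes. The longer proofs are in the appendices.

## 2. Geometry and Flows on a Trapping Region

Throughout, $\varepsilon>0$ is sufficiently small, $z=(x,y)$, and

$$r=\varepsilon^{1/3},\qquad\delta=\varepsilon^{2/3}.$$

Positive constants $c,C$ may change from line to line. They are independent of $\varepsilon$ and of the initial state, but may depend on $\lambda$, on the observable space, and on fixed test functions.

The critical manifold $\{F=0\}$ consists of the attracting branches $W_\pm$, where $\pm x>1$, and the repelling branch $W_0$, where $|x|\le1$. They are graphs $x=\gamma_\pm(y)$ and $x=\gamma_0(y)$, and they meet at the jump points $\mathrm J_\pm=\pm(1,-2/3)$. Put

$$D_+=\{y\ge2/3\}\cup\{|y|<2/3,\ x>\gamma_0(y)\},\qquad D_-=-D_+.$$

On $D_\pm$, define $\bar x=\gamma_\pm(y)$ and $\pi(z)=(\bar x,y)$. The flow $S^0_\tau$ of [3] first applies $\pi$ and then follows $\dot y=-\bar x$ along $W_\pm$. It jumps from $\mathrm J_\pm$ to $\mp(2,2/3)$.

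Our trapping region is the set between two hexagons:

$$\Omega=\{|x|\le3,\ |y|\le2,\ |y-x/3|\le2\}\setminus\{|x|<1,\ |y|<2/3,\ |y+x/3|<2/3\}.\tag{3}$$

It is positively invariant for both flows (see Appendix A), so it contains the limit cycle. It meets $W_0$ only at $\mathrm J_\pm$. Any two points $z,z'\in\Omega$ are joined in $\Omega$ by a polygonal path of length at most $C|z-z'|$.

The region is the disjoint union of

$$\Omega_+=\{z\in\Omega: x\ge1\}\cup\{z\in\Omega:|x|<1,\ y<0\}$$

and $-\Omega_+$. A *leg* is a maximal piece of a forward orbit of (1) in one of these sets. Since (1) is odd, we describe legs in $\Omega_+$ and treat the others by reflection. We use the coordinates

$$u=x-1,\qquad v=y+2/3,\qquad F=v-q(u),\qquad q(u)=u^2+u^3/3.$$

The *slow part* of a leg is the part where $u\ge0$ and $v>0$. There $-3\le\dot v\le-1$, and $\dot u>0$ at $u=0$, so the slow part ends at $v=0$. The remainder of the leg is its *jump*, on which

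$$-F\ge c(u^2+|v|),\qquad y\le-1/3.\tag{4}$$

A jump ends at $x=-1$. After reflection, every leg except the first therefore starts with $u=0$ and $v\ge1$, and lasts at least $1/3$.

Let $x=\gamma^\varepsilon(y)$, $-2/3\le y\le2$, be the slow part of the orbit starting at $(\gamma_+(2),2)$. For $x\ne0$, put

$$N(z)=(1-x^2)F(z)/x.$$

The next lemma is a version of the classical estimates [5–7] that is uniform in the initial state (see Appendix A for its proof).

**Lemma 1.** *The following hold on every leg, with $\tau$ measured from its start.*

*(a) A jump starting at $v=v_1$ lasts at most $C\varepsilon/\sqrt{|v_1|+\delta}\le C\delta$. It lasts at least $\delta/4$ if it starts with $v=0$ and $u\ge0$.*

*(b) On the slow part,*

$$0\le\gamma^\varepsilon(y)-\gamma_+(y)\le C\min\{1,\varepsilon/v\},\qquad |x-\gamma^\varepsilon(y)|\le\frac{C\varepsilon}{\varepsilon+\tau}\,e^{-c\tau/\delta}.$$

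*(c) Let $t_\varepsilon=C_0\varepsilon\ln(1/\varepsilon)$, with $C_0$ a large constant. On the slow part, if $v\ge1/4$ and $\tau\ge t_\varepsilon$, then $F=O(\varepsilon)$ and $N=\varepsilon+O(\varepsilon^2)$.*

In particular, legs have bounded duration, and

$$\int_{\text{slow part}}|x-\bar x|\,d\tau\le C\varepsilon\ln(1/\varepsilon)=o(\delta).\tag{5}$$

We also need nearby orbits to merge on the time scale $\delta$ after a shift in time (see Appendix B for the proof).

**Lemma 2.** *For $z,z'\in\Omega$ and $\ell=|z-z'|$, there are $t,t'\in[0,C\ell]$ such that*

$$\int_0^\infty e^{c\tau/\delta}\,|S^\varepsilon_{\tau+t}z-S^\varepsilon_{\tau+t'}z'|\,d\tau\le C\ell.$$

## 3. Lower Bounds for the Koopman Resolvents

### 3.1 Observable spaces and resolvents

Let $Q\subset\mathbb R^2$ be an open set containing the interior of $\Omega$. An *observable space on $Q$* is a normed space $\mathcal F$ such that

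$$C_c^\infty(Q)\subset\mathcal F\subset L^1_{\rm loc}(Q)$$

and $f\mapsto\int\psi f$ is continuous on $\mathcal F$ for every $\psi\in C_c^\infty(Q)$.

We call $\mathcal F$ *coordinate invariant* if $f\mapsto\chi\cdot(f\circ\Phi)$ is bounded on $\mathcal F$ whenever $\Phi$ is a smooth diffeomorphism between open subsets of $Q$ and $\chi$ is smooth with compact support in the domain of $\Phi$. Examples are the Lebesgue, $C^k$, Hölder and $BV$ spaces, and the Sobolev spaces of nonnegative order.

We measure the error by

$$\Delta(\varepsilon)=\sup\{\|A^\varepsilon f\|_{\mathcal F}: f\in\mathcal F\cap C_c(Q),\ \|f\|_{\mathcal F}\le1\}.$$

Here $f$ is extended by zero, $A^\varepsilon f$ is restricted to $Q$, and functions outside $\mathcal F$ have infinite norm. A lower bound for $\Delta$ is thus a lower bound for the operator norm.

Three facts about the resolvents will be used repeatedly. Let $g$ be continuous on the closures of $W_\pm\cap\Omega$. Then $R^0g$ is a function $G_\pm(y)$ on $D_\pm\cap\Omega$, with $G_+=G_-$ at $y=\pm2/3$, and

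$$-\bar x\,\partial_yR^0g=\lambda R^0g-g\circ\pi.\tag{6}$$

Inside $\Omega$, the common boundary of $D_+$ and $D_-$ lies on $y=\pm2/3$. Hence $R^0g$ is Lipschitz on $\Omega$, with constant $C\|g\|_\infty$.

Next, integrate the derivative of $e^{-\lambda\tau}R^0g$ along an orbit of (1), which meets $y=\pm2/3$ only at isolated times. By (6), for $f\in C(\Omega)$,

$$R^\varepsilon f-R^0g=R^\varepsilon\big[f-g\circ\pi-(x-\bar x)\,\partial_yR^0g\big]\quad\text{on }\Omega.\tag{7}$$

By Lemma 1(a) and (5), the last term in the bracket contributes $O(\delta\|g\|_\infty)$. Here and below, bounds on single legs are summed using the factor $e^{-\lambda\tau}$.

Finally, let $[f]_\alpha$ be the Hölder seminorm on $\Omega$, with $0<\alpha\le1$. A time shift $t$ changes $R^\varepsilon f$ by at most $2t\|f\|_\infty$. Lemma 2 and Hölder's inequality therefore give

$$|R^\varepsilon f(z)-R^\varepsilon f(z')|\le C\ell\|f\|_\infty+C\delta^{1-\alpha}\ell^\alpha[f]_\alpha,\qquad\ell=|z-z'|.\tag{8}$$

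### 3.2 Creation and detection of layers

Let $\mathrm P=(\sqrt3,0)\in W_+$. Fix a smooth $f_0\ge0$ supported within distance $1/10$ of $-\mathrm P$, with $f_0(-\mathrm P)>0$. By (6) and (8), $A^\varepsilon f_0$ is Lipschitz on $\Omega$ uniformly in $\varepsilon$.

The resolvent creates two layers from $f_0$. One has width $\delta$ and lies along the half-line $B_+=\{x>1,\ y=-2/3\}$. The other has width $\varepsilon$ and lies along $W_0$. The following two lemmas are proved in Appendix C.

**Lemma 3.** *(a) On $\Omega$, $-C\delta\le A^\varepsilon f_0\le-c\delta$.*

*(b) There is $M>0$ such that, for all $x,x'\in[1,3]$,*

$$A^\varepsilon f_0(x,-2/3-M\delta)-A^\varepsilon f_0(x',-2/3)\ge c\delta.$$

*(c) Write $R^0f_0=G_\pm(y)$ on $D_\pm$. Suppose that $z=z_\varepsilon$ satisfies $2/5\le x\le3/5$ and $N(z)/\varepsilon\to n\in\mathbb R\setminus\{1\}$. Then $R^\varepsilon f_0(z)-G_\pm(y)\to0$, where $\pm$ is the sign of $n-1$. Moreover, $G_-(y)-G_+(y)\ge c$ at these points.*

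Conversely, $A^\varepsilon$ detects a layer of width $\varepsilon$ along $W_+$.

**Lemma 4.** *Let $O$ be a disc about $\mathrm P$ of radius at most $1/10$, and let $0\le\chi\in C_c^\infty(O)$ with $\chi(\mathrm P)>0$. Let $h_\varepsilon$ be uniformly bounded real continuous functions on $O$ such that*

$$h_\varepsilon(z)-h_\varepsilon(\pi z)\ge c\quad\text{whenever }z\in\operatorname{supp}\chi\text{ and }|N(z)-\varepsilon|\le\varepsilon^{3/2}.$$

*Then $A^\varepsilon(\chi h_\varepsilon)$ is bounded below on $Z=(1,3)\times(1/3,1)$ by a positive constant independent of $\varepsilon$.*

### 3.3 Composition of two resolvents

Applying Lemma 4 to the layers of Lemma 3 gives the main lower bounds.

**Theorem 1.** *Let $\mathcal F$ be an observable space on $Q$.*

*(i) We have $\Delta(\varepsilon)\ge c\,\varepsilon^{2/3}$.*

*(ii) If $\mathcal F$ is coordinate invariant, then*

$$\Delta(\varepsilon)\,\Delta(\varepsilon^{2/3})\ge c\,\varepsilon^{2/3}.\tag{9}$$

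*In particular, $\limsup_{\varepsilon\to0}\varepsilon^{-2/5}\Delta(\varepsilon)>0$.*

*(iii) Suppose that $\mathcal F$ is coordinate invariant and that $Q$ contains the point $(1/2,-11/24)\in W_0$, as the basin $\mathbb R^2\setminus\{0\}$ does. Then $\Delta(\varepsilon)+\Delta(3\varepsilon)\ge c$.*

*Proof.* Testing against a fixed nonzero $\psi\ge0$ in $C_c^\infty(Z)$ shows that a function bounded below by $\beta>0$ on $Z$ has norm at least $c\beta$. Thus (i) follows from Lemma 3(a).

For (ii), we may assume $\Delta(\varepsilon)<\infty$. Since $\partial_yN\ne0$ at $\mathrm P$, the map

$$\Phi(z)=(x,\,-2/3-MN(z))$$

is a diffeomorphism from a small disc $O$ about $\mathrm P$ onto an open subset of $\Omega$. It is independent of $\varepsilon$ and maps $W_+\cap O$ into $B_+$. Fix $\chi$ as in Lemma 4, and put

$$h=\delta^{-1}(A^\varepsilon f_0)\circ\Phi.$$

By Lemma 3(a), $h$ is uniformly bounded. Lemma 3(b) and the Lipschitz bound for $A^\varepsilon f_0$ give $h(z)-h(\pi z)\ge c$ when $z\in\operatorname{supp}\chi$ and $|N(z)-\delta|\le\delta^{3/2}$. We can therefore apply Lemma 4 to the oscillator with parameter $\delta$ in place of $\varepsilon$. This yields

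$$c\le\|A^\delta(\chi h)\|_{\mathcal F}\le\Delta(\delta)\,\|\chi h\|_{\mathcal F}\le C\,\Delta(\delta)\,\delta^{-1}\Delta(\varepsilon),$$

which is (9). The last assertion of (ii) follows because $\varepsilon^{2/5}\delta^{2/5}=\delta$.

For (iii), use $(x,N)$ as coordinates near both $\mathrm P$ and $(1/2,-11/24)$. Let $\Phi$ be the map $(x,N)\mapsto(x-\sqrt3+1/2,\,2N)$ on a small disc about $\mathrm P$, choose $\chi$ for this disc, and put

$$h=(R^{3\varepsilon}f_0-R^\varepsilon f_0)\circ\Phi.$$

If $|N(z)-\varepsilon|\le\varepsilon^{3/2}$, then Lemma 3(c) with $n=2/3$ and $n=2$ gives $h(z)\ge c$. With $n=0$ it gives $h(\pi z)=o(1)$. Both statements are uniform in $z$, since Lemma 3(c) allows arbitrary families $z_\varepsilon$. Lemma 4 now gives

$$c\le\Delta(\varepsilon)\,\|\chi h\|_{\mathcal F}\le C\,\Delta(\varepsilon)\big(\Delta(\varepsilon)+\Delta(3\varepsilon)\big),$$

which proves (iii). ∎

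## 4. Observable Spaces Attaining the Bounds

### 4.1 Hölder spaces

We write $C^{0,\alpha}(\Omega)$ for the Hölder space, including the continuous functions ($\alpha=0$) and the Lipschitz functions ($\alpha=1$). It is a coordinate-invariant observable space on the interior of $\Omega$. By (6) and (8), both resolvents are bounded on it.

**Theorem 2.** *For each $\alpha\in[0,1]$, the operator norm on $C^{0,\alpha}(\Omega)$ satisfies*

$$c\,\varepsilon^{\min\{\alpha,\,2(1-\alpha)/3\}}\le\|R^\varepsilon-R^0\|\le C\,\varepsilon^{\min\{\alpha,\,2(1-\alpha)/3\}}.$$

*In particular, $C^{0,2/5}(\Omega)$ attains the exponent $2/5$ of Theorem 1(ii).*

*Proof.* Lemma 3(b) gives the lower bound $c\delta^{1-\alpha}$. The function $\chi\min\{1,|N|/\varepsilon\}$ has norm at most $C\varepsilon^{-\alpha}$, so Lemma 4 gives the lower bound $c\varepsilon^\alpha$.

The upper bound is immediate for $\alpha=0$, and follows from (6) and (8) for $\alpha=1$. Let $0<\alpha<1$ and $\|f\|_{C^{0,\alpha}}\le1$. Define $g$ on $W_\pm\cap\Omega$ by

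$$g\big(\pm(\gamma_+(y),y)\big)=f\big(\pm(\gamma^\varepsilon(y),y)\big).$$

On slow parts, $|f-g\circ\pi|\le Ce^{-c\tau/\delta}$ by Lemma 1(b). Jumps last $O(\delta)$. Hence (7) gives

$$\|A^\varepsilon f-R^0(g-f)\|_\infty\le C\delta.\tag{10}$$

On the branches, $|g-f|\le C(\varepsilon/v)^\alpha$. Since $v^{-\alpha}$ is integrable, $\|R^0(g-f)\|_\infty\le C\varepsilon^\alpha$. By (6), the derivative of $R^0(g-f)$ along each branch is at most $C\varepsilon^\alpha v^{-\alpha}$. Integrating, and using continuity across the common boundary of $D_\pm$, we obtain

$$[R^0(g-f)]_{1-\alpha}\le C\varepsilon^\alpha.$$

In particular, $\|A^\varepsilon f\|_\infty\le C(\delta+\varepsilon^\alpha)$. For $\ell=|z-z'|\ge\delta$, (10) gives

$$\frac{|A^\varepsilon f(z)-A^\varepsilon f(z')|}{\ell^\alpha}\le C\delta^{1-\alpha}+C\varepsilon^\alpha\ell^{1-2\alpha}\le C(\delta^{1-\alpha}+\varepsilon^\alpha).$$

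When $\alpha>1/2$, the last step uses $\varepsilon^\alpha\delta^{1-2\alpha}\le\delta^{1-\alpha}$. For $\ell\le\delta$, the same quotient is at most $C\delta^{1-\alpha}$, by (8) and the Lipschitz bound for $R^0f$. ∎

### 4.2 A weighted space

The proof of Theorem 1(ii) shows that a better norm must treat $W_+$ and $B_+$ differently. The idea of adapting an anisotropic norm to the dynamics is familiar from transfer operators [12]. Here we define two weights on $\Omega_+$,

$$\rho=|u|+\sqrt{|v|},\qquad\sigma=\begin{cases}u^2,&u<0,\\ \max\{v-1/2,\,0\},&u\ge0,\end{cases}$$

and extend them evenly to $\Omega$. Let $\mathcal F_*$ be the space of Lipschitz functions on $\Omega$ with the norm

$$\|f\|_*=\|f\|_\infty+\|\rho\,\partial_xf\|_\infty+\|\sigma\,\partial_yf\|_\infty.$$

This observable space is independent of $\varepsilon$, and $R^0$ is bounded on it by (6). The following theorem is proved in Appendix D.

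**Theorem 3.** *The operator norm on $\mathcal F_*$ satisfies*

$$c\,\varepsilon^{2/3}\le\|R^\varepsilon-R^0\|\le C\,\varepsilon^{2/3}.$$

### 4.3 Discussion

Table 1 summarizes the results.

| Observable spaces | Domain | Best order of $\lVert R^\varepsilon-R^0\rVert$ | Attained by |
|---|---|---|---|
| coordinate invariant | whole basin | no convergence | |
| coordinate invariant | $\Omega$ | $\varepsilon^{2/5}$ | $C^{0,2/5}(\Omega)$ |
| all | $\Omega$ | $\varepsilon^{2/3}$ | $\mathcal F_*$ |

*Table 1. Optimal rates for the singular limit.*

These results restrict the operator expansions proposed in [3]. The period satisfies $T^\varepsilon-T^0\sim C\varepsilon^{2/3}$, with $C>0$ and $T^0=3-2\ln2$ [6]. One might therefore expect $R^\varepsilon=R^0+O(\varepsilon^{2/3})$ in operator norm. This holds in $\mathcal F_*$, but fails in every coordinate-invariant observable space.

Passing to the resolvent is necessary. Every singular orbit from $\Omega$ becomes $T^0$-periodic within a bounded time, so $(U^0_{T^0})^{k+1}=(U^0_{T^0})^k$ for some $k$. On the other hand, the powers of the phase eigenfunction give $U^\varepsilon_{T^0}$ the eigenvalues $e^{{\rm i}n\omega^\varepsilon T^0}$, $n\in\mathbb Z$, where $\omega^\varepsilon$ is the angular frequency. Since $0\ne T^\varepsilon-T^0\to0$, some of these eigenvalues tend to $-1$. Thus $U^\varepsilon_{T^0}$ cannot converge in norm to a bounded $U^0_{T^0}$ on any normed space containing those eigenfunctions.

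## 5. Conclusion

We determined the optimal exponents for norm convergence of the Koopman resolvent of the SP van der Pol system on the trapping region $\Omega$. They are $2/5$ among coordinate-invariant observable spaces and $2/3$ among all observable spaces. On the whole basin, no coordinate-invariant observable space gives convergence. Our proofs concern system (1) only. We have not treated general relaxation oscillators, nor decided whether an adapted norm gives convergence on the whole basin.

## Appendix A. Invariance of Ω and Proof of Lemma 1

On the outer sides $x=3$, $y=2$ and $y-x/3=2$ of $\Omega$, we have $F<0$, $\dot y\le0$ and $F\ge1/3$, respectively. On the inner sides $x=1$, $y=2/3$ and $y+x/3=2/3$, we have $F\ge0$, $\dot y\ge0$ and $F\ge2/3$. For $\varepsilon<1/27$, the vector field therefore points weakly into the outer hexagon and weakly out of the inner one. Invariance under $S^0_\tau$ holds because $W_\pm\cap\{|y|\le2\}\subset\Omega$.

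To verify (4), note that $-F\ge|v|+u^2/3$ when $v\le0$ and $u\ge-2$. The other possible points of a jump form the triangle $-1<x<0$, $-2/3<y\le-2/3-x/3$, where $-F\ge2/3$.

*(a)* On a jump, $d\tau=\varepsilon|du|/|F|$. By (4), the time spent in $x\le1/2$ is $O(\varepsilon)$. In $x\ge1/2$ we have $v\le0$ and $\dot v\le-1/2$. If $|v_1|\ge\delta$, the time spent there is at most

$$C\varepsilon\int_{\mathbb R}\frac{du}{u^2+|v_1|}\le\frac{C\varepsilon}{\sqrt{|v_1|}}.$$

If $|v_1|<\delta$, wait for a time $2\delta$ and apply the same bound with $\delta$ in place of $|v_1|$.

For the lower bound, $|v|\le3\delta$ during the first $\delta$ units of time of the jump. So $|F|\le4\delta$ on $-r\le u\le0$, and crossing this strip takes at least $\varepsilon r/(4\delta)=\delta/4$.

*(b)* Put $E(\tau)=\exp\big(\varepsilon^{-1}\int_0^\tau(1-x^2)\,ds\big)$ and $v_+=\max\{v,0\}$. We claim that, as long as $u\ge0$,

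$$\frac{E(\tau)}{E(s)}\le C\exp\Big(-\frac c\varepsilon\int_s^\tau\sqrt{v_+}\Big),\qquad s\le\tau.\tag{A1}$$

On the slow part, $\bar u=\gamma_+(y)-1$ is decreasing in time and comparable to $\sqrt v$. When $u\le\bar u/2$, convexity of $q$ gives $F\ge v/2$, so $(u/\bar u)^{\textstyle\cdot}\ge c\sqrt v/\varepsilon$. These times therefore form an initial interval on which $\int\sqrt v\le C\varepsilon$. At all other times $x^2-1\ge c\sqrt{v_+}$. This proves (A1).

Since $\dot F=(1-x^2)F/\varepsilon-x$, we also have

$$F(\tau)=F(0)E(\tau)-\int_0^\tau x(s)\frac{E(\tau)}{E(s)}\,ds.\tag{A2}$$

On the orbit defining $\gamma^\varepsilon$, $F(0)=0$. Hence (A1) and (A2) give $0\le-F\le C\varepsilon/\sqrt v$. Convexity gives $-F\ge c\sqrt v\,(\gamma^\varepsilon-\gamma_+)$, and the first estimate follows.

Slow parts solve $\varepsilon\,dx/dy=H$, where $H=-F/x$ and

$$\partial_xH=x^{-2}\big(\tfrac23(x^3-1)+v\big)\ge cu.$$

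Let $e_1=|x-\gamma^\varepsilon(y)|$. The mean of $u$ over the segment between the two orbits is at least $c(e_1+\sqrt v)$. Thus

$$\varepsilon\dot e_1\le-c\,e_1(e_1+\sqrt v).$$

The quadratic term gives $e_1(\tau/2)\le C\varepsilon/(\varepsilon+\tau)$. On $[\tau/2,\tau]$ we have $v(s)\ge\tau-s$. The linear term therefore gives a further factor $e^{-c\tau^{3/2}/\varepsilon}\le Ce^{-c\tau/\delta}$.

*(c)* While $v\ge1/4$, (A1) gives $E(\tau)/E(s)\le Ce^{-c(\tau-s)/\varepsilon}$. By (A2), $F=O(\varepsilon)$ for $\tau\ge t_\varepsilon/2$. From then on, $\dot x$ and $n=N/\varepsilon$ are bounded, and

$$\varepsilon\dot n=(1-x^2)(n-1)-\varepsilon\dot x^2(1+x^{-2}).$$

Variation of constants gives $n=1+O(\varepsilon)$ for $\tau\ge t_\varepsilon$. ∎

## Appendix B. Proof of Lemma 2

**Step 1: the Jacobian.** Put $m=|F|+\delta$. We show that every orbit in $\Omega$ satisfies

$$E(\tau)\le Ce^{-c\tau/\delta}\,m(\tau)/m(0),\qquad\tau\ge0.\tag{B1}$$

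Consider first the part $u\ge0$ of one leg. By (A1) and Lemma 1(a),

$$E(\tau)/E(s)\le Ce^{-c(\tau-s)/\delta}.\tag{B2}$$

Then (A2) gives $m(0)E(\tau)\le Cm(\tau)$, which proves (B1) for $\tau\le\delta$.

If this part lasts longer than $\delta$, then $|F(s)|\le100\delta$ at some $s\le\delta$. Indeed, suppose not, and let $u_*\ge0$ solve $q(u_*)=v_+(0)$. On $[0,\delta]$, $u$ is then monotone and

$$3|F|\ge|v(0)-q(u)|+100\delta\ge(u-u_*)^2+100\delta.$$

This gives the contradiction $\delta\le3\varepsilon\int_{\mathbb R}(u^2+100\delta)^{-1}du<\delta$. At the time $s$ we thus have $m(0)E(s)\le C\delta$, and (B2) proves (B1) for the rest of this part.

On the part $u<0$, we have $m=\delta-F\ge c\,r|u|$ by (4), and $1-x^2\le2|u|$. Hence

$$\frac d{d\tau}\ln\frac Em=\frac{(1-x^2)\delta}{\varepsilon m}-\frac xm\le\frac C\delta.$$

This part lasts $O(\delta)$, so (B1) holds on a whole leg. At most $2+3\tau$ legs meet $[0,\tau]$. Multiplying their estimates and decreasing $c$ proves (B1).

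**Step 2: tangent vectors.** Let $p=\dot x$, let $V=(p,-x)$ be the vector field, and let $\xi$ solve the variational equation

$$\varepsilon\dot\xi_1=(1-x^2)\xi_1+\xi_2,\qquad\dot\xi_2=-\xi_1.$$

The Wronskian $w=p\xi_2+x\xi_1$ equals $w(0)E$. By (B1),

$$|w(\tau)|\le CKe^{-c\tau/\delta}\,\frac{m(\tau)}\varepsilon,\qquad K:=\frac{\varepsilon|w(0)|}{m(0)}\le C|\xi(0)|.\tag{B3}$$

Decompose $\xi=aV+\eta$ as follows. The formulas for $\dot a$ come from direct differentiation:

$$\begin{aligned}u\ge-r:&\quad a=-\xi_2/x,&&\eta=(w/x,\,0),&&\dot a=w/x^2;\\ u<-r:&\quad a=\xi_1/p,&&\eta=(0,\,w/p),&&\dot a=w/(pF).\end{aligned}$$

At $u=-r$ and at the end of a leg, $a$ has a discontinuity of size $|w/(xp)|$.

On $u\le-r$, (4) gives $m\le C|F|$, so $|w/p|\le CKe^{-c\tau/\delta}$. Also,

$$\int u^{-2}\,d\tau\le C\varepsilon\int_r^\infty s^{-4}\,ds\le C.$$

If this part of a leg begins at time $t$, then over it, including the discontinuities at its ends,

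$$\int|da|+\int|\eta|\,u^{-2}\,d\tau\le CKe^{-ct/\delta}.\tag{B4}$$

On $u\ge-r$, we have $|\dot a|+|\eta|\le CKe^{-c\tau/\delta}(|\dot x|+1/r)$. Every leg has bounded arc length, because $\varepsilon\dot p=-x<0$ at a zero of $p$ in $\Omega_+$, so that $x$ turns at most once. Summing over legs gives, with a smaller $c$,

$$\int_0^\infty e^{c\tau/\delta}\big(|da|+|\eta|\,d\tau\big)\le CK.$$

Thus $a$ has a limit $a_\infty$, with $|a_\infty|\le C|\xi(0)|$ and $|a-a_\infty|\le CKe^{-c\tau/\delta}$. Using the bound on arc length again, and decreasing $c$ once more, we obtain

$$\int_0^\infty e^{c\tau/\delta}\,|\xi-a_\infty V|\,d\tau\le C|\xi(0)|.\tag{B5}$$

**Step 3: finite displacements.** Join $z$ to $z'$ in $\Omega$ by a unit-speed polygonal path $\zeta(s)$ of length at most $C\ell$. Let $a_\infty(s)$ correspond to its tangent vector. Put $t(s)=C_1\ell-\int_0^sa_\infty$, with $C_1$ large enough that $t(s)\ge0$. Then

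$$\partial_s\big[S^\varepsilon_{\tau+t(s)}\zeta(s)\big]=(\xi-a_\infty V)(\tau+t(s)).$$

Integrating in $s$ and applying (B5) proves the lemma. ∎

## Appendix C. Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** *(a)* Let $b$ be the bracket in (7) for $f=g=f_0$, so that $A^\varepsilon f_0=R^\varepsilon b$. On a slow part, $|b|\le C|x-\bar x|$, whose integral is $o(\delta)$ by (5). On a jump, $|y|\ge1/3$, so $f_0=f_0\circ\pi=0$. By (6),

$$b=\lambda\,(R^0f_0)\,(x/\bar x-1)\quad\text{on jumps}.$$

Every singular orbit from $\Omega$ passes through $-\mathrm P$ within a bounded time, so $R^0f_0\ge c$. On a jump in $\Omega_+$, we have $x\ge-1$ and $\bar x<-\sqrt3$. Hence $-C\le b\le-c$ on every jump. The jump of the second leg starts at $v=0$, so Lemma 1(a) proves both bounds.

*(b)* Fix $M\ge0$ and start at $z=(x,-2/3-M\delta)$. The first jump lasts a time $t_1=O(\delta)$ and ends at $y=-2/3+O(\delta)$. Follow the next leg until $y=0$. By (5), this happens at time $t_*+o(1)$, where $t_*=\int_{-2/3}^0dy/|\gamma_-(y)|$. By Lemma 1(b), the state is then within $Ce^{-c/\delta}$ of $z_*=(-\gamma^\varepsilon(0),0)$.

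Since $A^\varepsilon f_0$ is $O(\delta)$ and uniformly Lipschitz, we obtain, uniformly in $x$,

$$A^\varepsilon f_0(z)=\int_0^{t_1}e^{-\lambda\tau}b\,d\tau+e^{-\lambda t_*}A^\varepsilon f_0(z_*)+o(\delta).$$

The middle term does not depend on $x$ or $M$. By Lemma 1(a), the integral is at most $-c\delta$ for $M=0$ and at least $-C\delta/\sqrt M$ for $M>0$. These constants are independent of $M$, so a large fixed $M$ proves (b).

*(c)* We have $\varepsilon\dot p=(1-x^2)p-x$ and $N/\varepsilon=(1-x^2)p/x$. On bounded intervals of the fast time $\tau/\varepsilon$, $x$ changes by $O(\varepsilon)$. Therefore $N/\varepsilon-1=(n-1)e^{(1-x^2)\tau/\varepsilon}+o(1)$ on such intervals. After a time $O(\varepsilon)$ we thus have $\pm p\ge4$.

From then on, $\varepsilon\,d|p|/d\tau\ge|p|/4$ while $|x|\le3/4$. So $x$ reaches $\pm3/4$ in time $O(\varepsilon\ln(1/\varepsilon))$. Meanwhile, $y$ changes by $o(1)$ and stays in $[-0.53,-0.37]$. For these $y$, we have $\pm F\ge c$ on $3/4\le\pm x\le1$.

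The orbit therefore reaches $x=\pm1$, at a point of $\Omega\cap D_\pm$, in total time $o(1)$. Along the way $R^\varepsilon f_0$ changes by $o(1)$, and (a) gives the claimed limit.

Finally, the singular orbit from $(\gamma_+(y),y)$ reaches $(\gamma_-(y),y)$ after a time $t\ge c$, without meeting the support of $f_0$. Hence $G_+(y)=e^{-\lambda t}G_-(y)$, while $G_-(y)\ge c$. ∎

**Proof of Lemma 4.** Put $f=\chi h_\varepsilon$. By (7),

$$A^\varepsilon f=R^\varepsilon[f-f\circ\pi]+O(\delta).$$

The integrand vanishes except on slow parts in $\Omega_+$ with $|y|\le1/10$. For an orbit starting in $Z$, every leg starts with $v\ge1$. Lemma 1(c) therefore applies at those times and gives $N=\varepsilon+O(\varepsilon^2)$ and $|z-\pi z|=O(\varepsilon)$. Consequently,

$$f-f\circ\pi\ge c\chi-C\varepsilon$$

along the orbit. The first passage near $\mathrm P$ gives $R^\varepsilon\chi\ge c$, which proves the lemma. ∎

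## Appendix D. Proof of Theorem 3

The lower bound is Theorem 1(i). For the upper bound, let $\|f\|_*\le1$. Put $h=R^\varepsilon f$, which is Lipschitz by (8), and $k=\lambda h-f$, so that $|k|\le2$. A subscript $0$ denotes a value at the initial state.

**Step 1: the supremum norm.** On slow parts, $|f-f\circ\pi|\le|x-\bar x|/\sqrt v$. Where $\tau\ge\delta$ and $v\ge\delta$, Lemma 1(b) bounds this by $Ce^{-c\tau/\delta}+C\varepsilon v^{-3/2}$, whose integral is $O(\delta)$. The rest of the leg lasts $O(\delta)$. Hence (7) gives $\|A^\varepsilon f\|_\infty\le C\delta$.

**Step 2: a formula for the derivatives.** By Rademacher's and Fubini's theorems, almost every orbit spends zero time in the set where $f$ is not differentiable or violates its weighted bounds. We consider only such orbits in the interior of $\Omega$. For fixed $\varepsilon$, Appendix B bounds $DS^\varepsilon_\tau$ uniformly in $\tau$, so we may differentiate (2) under the integral.

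Along an orbit, $(e^{-\lambda\tau}k)^{\textstyle\cdot}=-e^{-\lambda\tau}\nabla f\cdot V$. Substituting $\xi=aV+\eta$ and integrating by parts gives

$$\nabla h(z_0)\cdot\xi(0)=a(0)k(z_0)+I,\qquad I=\int_0^\infty e^{-\lambda\tau}\big(k\,da+\nabla f\cdot\eta\,d\tau\big).\tag{D1}$$

We bound the contribution to $I$ of each of the three parts of a leg, denoting by $t$ the time at which that part begins.

*The part $u<-r$.* By (B4), it contributes at most $CKe^{-ct/\delta}$.

*The part $-r\le u<0$.* It contributes at most $C\int|w|/\rho$. Here $m/\rho\le2|F|/r$ if $|v|\ge\delta$, and $m/\rho\le C\delta/\sqrt{|v|}$ otherwise. Since $\int|F|\,d\tau\le\varepsilon r$ and $|\dot v|\ge1/2$, we get $\int m/\rho\le C\varepsilon$. By (B3), the contribution is again at most $CKe^{-ct/\delta}$.

*The part $u\ge0$.* Restart time at $t$. The contribution is at most $C|w(0)|\int E/\rho$. We claim that

$$\int\frac E\rho\,d\tau\le\frac{C\delta}{\rho_0},\qquad\text{and}\qquad\int\frac E\rho\,d\tau\le C\varepsilon\quad\text{if }v_0\ge1/4.\tag{D2}$$

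If $v_0\ge1/4$, then (A1) gives $E\le Ce^{-c\tau/\varepsilon}$. Since $\rho\ge\sqrt{|v|}$ and $1\le|\dot v|\le3$, the second bound follows.

For the first bound, $uq'(u)/2\ge q(u)$ gives $(uE^{-1/2})^{\textstyle\cdot}\ge E^{-1/2}v/\varepsilon$. As $E$ is nonincreasing,

$$u_0E^{1/2}\le u+\varepsilon^{-1}\int_0^\tau\max\{-v,0\}\,ds\le C\rho.$$

The last step uses Lemma 1(a) and the bound $|v|\le|v_1|+C\delta$ on the jump. Also $\sqrt{|v_0|}\le\sqrt{|v|}+\sqrt{3\tau}$. With (B2), these give

$$\rho_0E/\rho\le Ce^{-c\tau/\delta}\big(1+\sqrt{\tau/|v|}\big).$$

The integral of $|v|^{-1/2}$ over any time interval of length $\delta$ is at most $C\sqrt\delta$. Summing over such intervals proves (D2).

Let $\tau_*$ be the time that the first leg spends in $u\ge0$. Later legs start with $v\ge1$ and, by (B3), with $\varepsilon|w(t)|\le CKe^{-ct/\delta}$. Adding all contributions, we obtain

$$|I|\le\begin{cases}CK,&u_0<0,\\ C|w(0)|\,\delta/\rho_0+CKe^{-c\tau_*/\delta},&u_0\ge0,\\ C\varepsilon|w(0)|,&u_0\ge0,\ v_0\ge1/4.\end{cases}\tag{D3}$$

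The third case uses $\tau_*\ge1/12$.

**Step 3: the $x$-derivative.** Take $\xi(0)=(1,0)$. Then $|w(0)|\le3$ and $K+|a(0)|\le C\varepsilon/m_0$, and $a(0)=0$ if $u_0\ge0$. From $F=v-q(u)$ and (4), together with $v_0\le3\tau_*$ when $u_0\ge0$, we have $\rho_0^2\le C(m_0+\tau_*)$. Since $m_0\ge\delta$ and $\partial_xR^0f=0$, (D1) and (D3) give

$$\rho_0|\partial_xA^\varepsilon f|\le C\delta+\frac{C\varepsilon}{m_0}\sqrt{m_0+\tau_*}\;e^{-c\tau_*/\delta}\le C\delta.$$

**Step 4: the $y$-derivative.** Take $\xi(0)=(0,1)$. Wherever $\sigma_0>0$, (D1) and (D3) give $|\partial_yh|\le C$, and (6) gives $|\partial_yR^0f|\le C$. This suffices when $\sigma_0\le\delta$. Two cases remain.

Suppose first that $u_0\ge0$ and $\sigma_0>\delta$. On $[0,t_\varepsilon]$, we have $\sigma\ge\sigma_0/2$ and $\rho\ge c$. The variational equation gives

$$\xi_1(\tau)=\varepsilon^{-1}\int_0^\tau\frac{E(\tau)}{E(s)}\,\xi_2(s)\,ds.$$

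By (A1), $\sup|\xi_1|\le C\sup|\xi_2|$ on this interval. Hence $|\xi|\le C$ and $\xi_2=1+O(t_\varepsilon)$. By Lemma 1(c), $|w(t_\varepsilon)|\le C$ and $z(t_\varepsilon)=\pi z_0+O(t_\varepsilon)$.

Estimate the integral of $\nabla f\cdot\xi$ over $[0,t_\varepsilon]$ directly, and apply (D1) and the third case of (D3) from time $t_\varepsilon$. This gives

$$\partial_yh(z_0)=-\frac{k(z(t_\varepsilon))}{x(t_\varepsilon)}+O(t_\varepsilon/\sigma_0).$$

By Step 1 and the weighted bounds on $f$,

$$k(z(t_\varepsilon))=\lambda R^0f(z_0)-f(\pi z_0)+O(\delta+t_\varepsilon/\sigma_0).$$

Comparing with (6), we obtain

$$\sigma_0|\partial_yA^\varepsilon f(z_0)|\le C(\delta+t_\varepsilon)\le C\delta.\tag{D4}$$

Suppose finally that $u_0<-r$, and put $\kappa=\varepsilon/|u_0|^3\le1$. Up to the endpoint $z_1=(-1,y_1)$ of the first leg, (4) gives $\int u^{-2}\,d\tau\le C\kappa$. On this leg,

$$a(0)=0,\qquad\eta_2(0)=1,\qquad\dot a=\eta_2/F,\qquad\dot\eta_2=x\eta_2/F.$$

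So the duration, $|y_1-y_0|$, $|\eta_2-1|$ and the variation of $a$ are all $O(\kappa)$. Stopping the integration by parts in (D1) at $z_1$ gives

$$\partial_yh(z_0)=\partial_yh(z_1)+O(\kappa).$$

Write $R^0f=G_-(y)$ on $D_-$. Since $\sigma(z_1)\ge1/2$, (D4) gives $\partial_yh(z_1)=G_-'(y_1)+O(\delta)$. Both weights are bounded below near $W_-\cap\{y\le-1/3\}$, so by (6) the function $G_-'$ has Lipschitz constant at most $C$ on $[-2,-1/3]$. Therefore

$$\sigma_0|\partial_yA^\varepsilon f(z_0)|\le Cu_0^2(\kappa+\delta)\le C\delta.$$

Together with Steps 1 and 3, this proves $\|A^\varepsilon f\|_*\le C\delta$. ∎
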